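# Limits of variational inequalities that are linear in a parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar variational inequalities containing a supremum over parameters, with principal parts independent of the unknown. In dimension $n\ge2$, every continuous family of uniformly strongly monotone and Lipschitz fields, indexed by a compact subset of $\mathbb R^d$, is an iterated H-limit of families in which the parameter enters only the load, and linearly. For $n\ge 3$, the iterated $\Gamma$-limits of maxima of $m$ strongly convex integrals of quadratic growth are exactly the maxima, over a simplex, of concave–convex integrals of the same type. The underlying approximation theorems for fields and Lagrangians fail for $n=1$.

*Mathematics Subject Classification:* 47J20, 35B27, 49J45.

*Key words and phrases:* parametric variational inequalities, minimax problems, homogenization.

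## 1. Introduction

Inoan and Kolumbán [8] proved an existence theorem for variational inequalities in which a supremum is taken over a family of Leray–Lions operators. They were motivated by the minimization of a maximum of integral functionals. They need a convexity hypothesis, and their example for it is a family that is linear in the parameter. We ask how special such problems are: *what remains of linearity in the parameter when one passes to the limit?*

For linear equations a great deal remains, since homogenized coefficients depend analytically on the parameters. Which analytic functions occur is known for two isotropic phases in the plane, and is a much studied question in general ([10, Chapter 18], [11], [13]). For monotone operators, the theory in [4], [5], [7], [14] describes the limit for each fixed parameter. We know of no earlier description of the possible dependence on the parameter in the nonlinear case.

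We answer the question for strongly monotone Lipschitz fields, and for strongly convex Lagrangians of quadratic growth, both independent of $u$.

For fields and $n\ge2$, only continuity remains after iterated limits (Theorem 5). Consequently, for an obstacle constraint and a constant compact parameter set, the solution set can be approximated in $L^2$ using *one operator and two loads* (Theorem 6). For Lagrangians and $n\ge3$, exactly concavity remains (Theorem 13). Theorems 5 and 13 fail for $n=1$. We leave Theorem 13 open for $n=2$.

Some of the tools have known sources. Shifted systems of cubes come from Kolmogorov [9]. Minimization over internal variables is the convex analogue of the Schur complements used in [13]. Thin conducting fibres were used for a closure problem without parameters in [3].

Section 2 fixes the setting, Section 3 treats the inequality, and Section 4 treats the minimax problem.

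## 2. Setting of the problem

Let $\Omega\subset\mathbb R^n$ be bounded, open and nonempty. Let $K=\{u\in H^1_0(\Omega)\mid u\ge\psi\}$ be nonempty, where $\psi\in H^1(\Omega)$ or $\psi\equiv-\infty$. The functions with $u>\psi$ a.e. are dense in $K$: add a small multiple of a positive element of $H_0^1(\Omega)$.

For $c>1$, let $\mathcal M_c$ be the set of Carathéodory fields $A:\Omega\times\mathbb R^n\to\mathbb R^n$ satisfying:

(A1) $(A(x,\xi)-A(x,\tilde\xi))\cdot(\xi-\tilde\xi)\ge c^{-1}|\xi-\tilde\xi|^2$;

(A2) $|A(x,\xi)-A(x,\tilde\xi)|\le c|\xi-\tilde\xi|$ and $|A(x,0)|\le c$.

We call $A$ *$a$-monotone* if (A1) holds with $a$ in place of $c^{-1}$.

Let $\Lambda$ be a compact metric space. A *family* is a map $A(p,x,\xi)$, continuous in $p\in\Lambda$, with all $A(p,\cdot,\cdot)$ in one class $\mathcal M_c$. Families satisfy hypotheses (H1)–(H4) of [8]. For $f\in H^{-1}(\Omega)$ and sets $P(u)\subset\Lambda$, the problem of [8] reads

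$$u\in K,\qquad \sup_{p\in P(u)}\int_\Omega A(p,x,\nabla u)\cdot\nabla(w-u)\,dx\ge\langle w-u,f\rangle\quad\forall\,w\in K. \tag{1}$$

We write $u_A(p,f)$ for its unique solution when $P\equiv\{p\}$.

A sequence $A_k\in\mathcal M_c$ *H-converges* to $A$ if, for every $f$, the solutions $u_k\in H^1_0(\Omega)$ of $-\operatorname{div}A_k(x,\nabla u_k)=f$ and their fluxes $A_k(x,\nabla u_k)$ converge weakly to those of $A$.

**Theorem 1** ([4], [5], [14]). *For sequences in one class $\mathcal M_c$:*

(i) *H-convergence on $\Omega$ is equivalent to H-convergence on each of finitely many open subsets covering $\Omega$ up to a null set.*

(ii) *Let fields $B_i(\xi)$ be arranged periodically in layers with unit normal $e$ and proportions $\theta_i$. As the period tends to $0$, the H-limit is the laminate*

$$B(\xi)=\sum_i\theta_iB_i(\xi+s_ie),$$

*where the numbers $s_i$ are determined by requiring that $\sum\theta_is_i=0$ and that $B_i(\xi+s_ie)\cdot e$ be independent of $i$.*

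(iii) *For $n=1$, H-convergence implies $A_k^{-1}(\cdot,\sigma)\to A^{-1}(\cdot,\sigma)$ weakly\* in $L^\infty$ for every $\sigma$.*

Suppose that the layers are $a$-monotone and $b$-Lipschitz. Then $B$ is $a$-monotone and $b^2/a$-Lipschitz, because $(B(\xi)-B(\tilde\xi))\cdot(\xi-\tilde\xi)$ is the mean of the corresponding products in the layers. Also, for every $\sigma\in\mathbb R^n$,

$$a\sum\theta_is_i^2\le\sum\theta_i\big(B_i(\xi+s_ie)-B_i(\xi)\big)\cdot s_ie=\sum\theta_i(\sigma-B_i(\xi))\cdot s_ie,$$

which gives

$$|B(\xi)-\sigma|\le\Big(1+\frac ba\Big)\Big(\sum\theta_i|B_i(\xi)-\sigma|^2\Big)^{1/2}. \tag{2}$$

We say that families $A_k$ *converge* to a family $A$ if they have a common constant $c$ and $A_k(p_k)$ H-converges to $A(p)$ whenever $p_k\to p$. The next lemma is of a known type (see [7]).

**Lemma 2.** *If $A_k$ converges to $A$, then $u_{A_k}(p,f)\to u_A(p,f)$ in $L^2(\Omega)$, uniformly in $p$, for each $f$.*

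*Proof.* By compactness of $\Lambda$ and continuity of $u_A(\cdot,f)$, it suffices to consider $u_k=u_{A_k}(p_k,f)$ with $p_k\to p$. We may assume $\psi\in H^1(\Omega)$. Along a subsequence, $u_k\rightharpoonup u\in K$. Denote by $\mathcal A_k,\mathcal A$ the differential operators of $A_k(p_k),A(p)$.

Take $w\in K$ with $w>\psi$ a.e., and solve $\mathcal A_kw_k=\mathcal Aw$. Then $w_k\rightharpoonup w$. Hence $z_k=(\psi-w_k)^+\rightharpoonup0$ in $H^1_0(\Omega)$ and $|\{z_k>0\}|\to0$. It follows that

$$c^{-1}\|\nabla z_k\|_2^2\le\int_{\{z_k>0\}}A_k(p_k,x,\nabla\psi)\cdot\nabla z_k\,dx-\langle z_k,\mathcal Aw\rangle\to0 .$$

Since $w_k+z_k\in K$, monotonicity gives

$$0\le\langle w_k+z_k-u_k,\mathcal A_ku_k-f\rangle\le\langle w_k-u_k,\mathcal Aw-f\rangle+o(1).$$

So $\langle w-u,\mathcal Aw-f\rangle\ge0$, and by density this holds for all $w\in K$. Minty's lemma yields $u=u_A(p,f)$. $\square$

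Now let $\Lambda\subset\mathbb R^d$ be compact. Denote by $\mathcal C_0(a)$ the set of families

$$A(p,x,\xi)=M(x,\xi)+G(x)p,$$

with $M$ $a$-monotone and $G$ a bounded measurable matrix. In such a family the parameter only changes the load, from $f$ to $f+\operatorname{div}(Gp)$. Let $\mathcal C_{j+1}(a)$ be the set of limits of convergent sequences in $\mathcal C_j(a)$.

**Lemma 3.**

(i) *$\mathcal C_j(a)$ is stable under gluing on finitely many disjoint open sets that cover $\Omega$ up to a null set.*

(ii) *Suppose that finitely many members of $\mathcal C_j(a)$ are independent of $x$, and continuous in $p$ uniformly with respect to $\xi$. Then their laminates belong to $\mathcal C_{j+1}(a)$.*

(iii) *Suppose that $A_k,A$ have a common constant $c$ and that $A_k(\cdot,x,\cdot)\to A(\cdot,x,\cdot)$ locally uniformly for a.e. $x$. Then $A_k$ converges to $A$.*

*Proof.* Part (i) follows by induction from Theorem 1(i).

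If $u,\tilde u$ solve the Dirichlet problems for $A,\tilde A\in\mathcal M_c$ with the same load, then
$$\|\nabla(u-\tilde u)\|_2\le c\|A(x,\nabla u)-\tilde A(x,\nabla u)\|_2 .$$
A similar bound follows for the fluxes. This gives (iii), by dominated convergence. It also allows $p_k$ to be replaced by $p$ in (ii), which then follows from (i) and Theorem 1(ii). $\square$

## 3. The main result

We first use the load to translate the argument of a field.

**Lemma 4.** *Let $M:\mathbb R^n\to\mathbb R^n$ be Lipschitz and $2a$-monotone, and let $v\in C(\Lambda)$. Then the family $M(\xi+v(p)e_1)$ belongs to $\mathcal C_2(a)$.*

*Proof.* Consider the functions

$$\tilde v(p)=\sum_{i=1}^rh_i(b_i\cdot p),$$

where $b_i\in\mathbb R^d$ and each $h_i:\mathbb R\to\mathbb R$ is increasing and bi-Lipschitz. They form a vector space, since a term changes sign when $h(t),b$ are replaced by $-h(-t),-b$. Every Lipschitz function on $\mathbb R$ is a difference of two such $h$. So this space contains the trigonometric polynomials and is dense in $C(\Lambda)$.

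Fix such a $\tilde v$. Write $\zeta=(\zeta_1,\zeta')$, $M=(M_1,M')$ and $\hat\zeta=(\zeta_1/2,\zeta')$, and put

$$B_0(\zeta)=\big(M_1(\hat\zeta),\ 2M'(\hat\zeta)-2a\zeta'\big),$$

$$B_i(p,\zeta)=\Big(\lambda\, b_i\cdot p-\lambda h_i^{-1}\Big(-\frac{\zeta_1}{2r}\Big),\ 2a\zeta'\Big),\qquad i=1,\dots,r.$$

Denoting increments by $\delta$, we have
$$\delta B_0\cdot\delta\zeta=2\,\delta M\cdot\delta\hat\zeta-2a|\delta\zeta'|^2\ge a|\delta\zeta|^2.$$
For large $\lambda$ the other $B_i$ are also $a$-monotone. Thus all these families lie in $\mathcal C_0(a)$.

Laminate them with normal $e_1$, with proportion $1/2$ for $B_0$ and $1/(2r)$ for each of the others. This gives $B\in\mathcal C_1(a)$. Let $\sigma=B(p,\xi)$. In layer $i\ge1$ we have $\zeta_1/(2r)=-h_i(b_i\cdot p-\sigma_1/\lambda)$. Averaging gradients and fluxes, we obtain

$$\sigma=M\Big(\xi+\sum_ih_i(b_i\cdot p-\sigma_1/\lambda)\,e_1\Big). \tag{3}$$

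Let $\ell=\sum\operatorname{Lip}h_i$. By (3), the inverse of $B(p,\cdot)$ is $M^{-1}$ plus a monotone $\ell/\lambda$-Lipschitz map whose value at $0$ is $-\tilde v(p)e_1$. For $\lambda\ge\ell$, the constant $c$ of $B$ therefore depends only on $M$ and $\max|\tilde v|$. Moreover,

$$|B(p,\xi)-M(\xi+\tilde v(p)e_1)|\le(\operatorname{Lip}M)\,\frac{\ell}{\lambda}\,|B(p,\xi)|.$$

Let $\tilde v\to v$ uniformly, choose $\lambda$ so that $\ell/\lambda\to0$, and apply Lemma 3(iii). $\square$

A single field $M$ can hold copies of many given fields on distant balls, and the translation selects one of them. The translation must also pass between the balls, where $M$ has the wrong values. We make different layers do this at different values of $p$.

**Theorem 5.** *Let $n\ge2$ and let $\Lambda\subset\mathbb R^d$ be compact. Every family with constant $c$ belongs to $\mathcal C_4(a)$, where $a>0$ depends only on $c$.*

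*Proof.* Put $\gamma=c^3$, $\kappa=(\gamma^2-c^2)^{1/2}$ and $2a=\gamma-\kappa$. By (A1) and (A2), $A-\gamma\xi$ is $\kappa$-Lipschitz in $\xi$.

Suppose first that $A$ is independent of $x$. Fix $R,\varepsilon>0$, and put $D=c+\kappa R$, which bounds $|A(p,\xi)-\gamma\xi|$ for $|\xi|\le R$. Choose $\delta>0$ such that

$$|A(p,\xi)-A(q,\xi)|\le\varepsilon\qquad\text{for }|p-q|_\infty\le\delta,\ |\xi|\le R.$$

Choose an integer $\nu\ge2$ with $2D\sqrt{d/\nu}\le\varepsilon$. For $l=1,\dots,\nu$, consider the system of disjoint closed cubes

$$\delta\Big(k+\frac l\nu(1,\dots,1)+\Big[0,1-\frac1\nu\Big]^d\Big),\qquad k\in\mathbb Z^d.$$

Each coordinate of a point falls in a gap for at most one $l$. Hence every $p$ is covered by all but at most $d$ systems. List the cubes of all systems that meet $\Lambda$ as $Q_1,\dots,Q_J$, and choose $q_j\in Q_j\cap\Lambda$.

Let $V=2R+2D/\kappa$, and define

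$$T(\xi\pm jVe_1)=A(q_j,\xi)-\gamma\xi,\qquad|\xi|\le R,\quad j=1,\dots,J.$$

These balls are at mutual distance at least $2D/\kappa$, so $T$ is $\kappa$-Lipschitz. By Kirszbraun's theorem, followed by projection onto a ball, $T$ extends to a $\kappa$-Lipschitz map on $\mathbb R^n$ with $|T|\le D$. The field $M(\xi)=\gamma\xi+T(\xi)$ is $2a$-monotone and $2\gamma$-Lipschitz.

For each $l$, choose $v_l\in C(\Lambda)$ equal to $jV$ on $Q_j\cap\Lambda$ whenever $Q_j$ belongs to the $l$-th system. Let $B$ be the laminate, with normal $e_2$ and equal proportions, of the $2\nu$ families $M(\xi\pm v_l(p)e_1)$. By Lemmas 4 and 3(ii), $B\in\mathcal C_3(a)$.

The terms $\pm\gamma v_l(p)e_1$ in these families are orthogonal to $e_2$ and have mean zero. So $B$ is also the laminate of

$$B_l^\pm(p,\xi)=\gamma\xi+T(\xi\pm v_l(p)e_1).$$

Let $|\xi|\le R$. If $p$ lies in a cube $Q_j$ of the $l$-th system, then $B_l^\pm(p,\xi)=A(q_j,\xi)$, which is within $\varepsilon$ of $A(p,\xi)$. For the at most $d$ remaining values of $l$, the difference is at most $2D$. By (2),

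$$|B(p,\xi)-A(p,\xi)|\le2(1+\gamma/a)\,\varepsilon\qquad(p\in\Lambda,\ |\xi|\le R). \tag{4}$$

For $\varepsilon\le1$, the constant of the family $B$ depends only on $c$.

Now let $A$ depend on $x$. Average it over the intersection of $\Omega$ with each open dyadic cube of side $2^{-k}$. The averages satisfy (A1) and (A2). For a.e. $x$ they converge to $A(\cdot,x,\cdot)$ locally uniformly, by Lebesgue's theorem for Bochner integrals. Apply (4) to each average, with $R=k$ and $\varepsilon=1/k$, and glue the results. By Lemma 3, we obtain a sequence in $\mathcal C_3(a)$ that converges to $A$. $\square$

Some iteration is necessary. For $\Lambda=[0,1]$, the solutions belonging to a family in $\mathcal C_1(a)$ are Lipschitz in $p$. This fails for $(1+\sqrt p)\,\xi$ when $K=H^1_0(\Omega)$ and $f\ne0$.

**Theorem 6.** *Let $n\ge2$, let $A$ be a family on any compact metric space $\Lambda$, and let $K$ be as in Section 2. Denote by $S(f)$ the solution set of (1) with $P\equiv\Lambda$. There exist constants $c_k$, fields $M_k\in\mathcal M_{c_k}$ and $g_k\in L^\infty(\Omega;\mathbb R^n)$ such that, for every $f\in H^{-1}(\Omega)$, the solution sets of*

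$$u\in K,\qquad\max_{i\in\{0,1\}}\int_\Omega\big(M_k(x,\nabla u)+i\,g_k\big)\cdot\nabla(w-u)\,dx\ge\langle w-u,f\rangle\quad\forall\,w\in K \tag{5}$$

*converge to $S(f)$ in the Hausdorff metric of $L^2(\Omega)$.*

*Proof.* The set $\mathcal P$ of probability measures on $\Lambda$ is convex, weakly\* compact and metrizable. By the minimax theorem, $u\in S(f)$ if and only if $u$ solves the inequality for the single field $\int A(p)\,d\mu(p)$, for some $\mu\in\mathcal P$.

By the Hahn–Mazurkiewicz theorem there is a continuous surjection $t\mapsto\mu_t$ from $[0,1]$ onto $\mathcal P$. Then $\tilde A(t)=\int A(p)\,d\mu_t(p)$ is a family on $[0,1]$, and
$$S(f)=\{u_{\tilde A}(t,f)\mid t\in[0,1]\}.$$

Take a dense sequence $(f_j)$ in $H^{-1}(\Omega)$. By Lemma 2, convergence of families implies convergence in the pseudometric

$$\sum_j2^{-j}\min\Big\{1,\ \max_t\|u_B(t,f_j)-u_{\tilde B}(t,f_j)\|_2\Big\}.$$

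By Theorem 5, $\tilde A$ is therefore the limit in this pseudometric of families $A_k=M_k+tg_k\in\mathcal C_0(a)$. Their solutions are Lipschitz in $f$, with a constant depending only on $a$. Hence $u_{A_k}(t,f)\to u_{\tilde A}(t,f)$ uniformly in $t$, for every $f$. By the first paragraph, the solution set of (5) is $\{u_{A_k}(t,f)\mid t\in[0,1]\}$. $\square$

**Proposition 7.** *For $n=1$ and $\Lambda=[-1,1]$, there is a family that is not an iterated limit of families affine in $p$.*

*Proof.* Let $B(p,x,\cdot)$ be the inverse of $A(p,x,\cdot)$. For $0<s\le1$, put

$$I_s(x)=\int_{-s}^s\big(B(p,x,s)-B(p,x,-s)\big)\,dp=\int_{\mathbb R}\big|\{p: |p|\le s,\ |A(p,x,\xi)|\le s\}\big|\,d\xi .$$

If $A$ is affine in $p$, the sets on the right are intervals. If the one for $s=1/2$ is $[p_1,p_2]$, the one for $s=1$ contains $\frac32p_1-\frac12p_2$ and $\frac32p_2-\frac12p_1$. Hence $I_1\ge2I_{1/2}$ a.e. By Theorem 1(iii), this inequality passes to limits. It fails for the family whose inverse is

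$$B(p,\sigma)=\frac\sigma8+(1-2|p|)^+\max\Big\{-\frac12,\min\Big\{\sigma,\frac12\Big\}\Big\},$$

since there $I_1=1$ and $I_{1/2}=5/8$. $\square$

## 4. The minimax problem

Fix $\alpha>0$ and $m\ge2$. Let $\Delta=\{p\in[0,1]^m\mid\sum p_i=1\}$, let $\Delta^\circ$ be its relative interior, and let $\Delta_{\mathbb Q}=\Delta^\circ\cap\mathbb Q^m$. A *saddle Lagrangian* is a function
$$L(p,x,\xi)=\alpha|\xi|^2+N(p,x,\xi),$$
measurable in $x$, such that:

(L1) $N$ is convex in $\xi$, and $0\le N\le\beta(1+|\xi|^2)$ for some $\beta$;

(L2) $N$ is concave and continuous in $p\in\Delta$.

Put

$$J_L(u)=\max_{p\in\Delta}\int_\Omega L(p,x,\nabla u)\,dx .$$

We call $L$ *linear* if $L=\sum p_iL_i$. In that case $J_L$ is a maximum of $m$ integrals. If $L$ is differentiable in $\xi$, the minimax theorem shows that the minimizer of $J_L-f$ on $K$ solves (1), with $A=\nabla_\xi L$ and with $P(u)$ the set of maximizing parameters.

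We say that integrands *$\Gamma$-converge* if their integrals $\Gamma$-converge on $H^1(U)$, for the $L^2$ topology, for every open $U\subset\Omega$. Saddle Lagrangians $L_k$ *converge* to $L$ if they have a common $\beta$ and $L_k(p)$ $\Gamma$-converges to $L(p)$ for each $p\in\Delta^\circ$.

**Theorem 8** ([6, Chapters 5, 20, 21, 24], [2, Chapter 2]). *For integrands without parameter that satisfy* (L1) *with a common $\beta$:*

(i) *Every sequence has a subsequence that $\Gamma$-converges to a convex integrand with the same bounds. The limit is local, and functions in $H^1_0(\Omega)$ have recovery sequences in $H_0^1(\Omega)$.*

(ii) *Pointwise convergence in $\xi$, for a.e. $x$, implies $\Gamma$-convergence.*

(iii) *If $L$ is $\mathbb Z^n$-periodic in $x$, then $L(kx,\xi)$ $\Gamma$-converges to*
$$L^{\rm hom}(\xi)=\inf\Big\{\int_{(0,1)^n}L(x,\xi+\nabla\varphi)\,dx\ \Big|\ \varphi\text{ smooth and periodic}\Big\}.$$

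(iv) *For $n=1$, $\Gamma$-convergence implies weak\* convergence of the conjugates $L_k^*(\cdot,\sigma)$.*

The next lemma is in the spirit of [1].

**Lemma 9.** *Every sequence of saddle Lagrangians with a common $\beta$ has a subsequence converging to a saddle Lagrangian. If $L_k$ converges to $L$, then $J_{L_k}$ $\Gamma$-converges to $J_L$ on $K$, and the minimizers of $J_{L_k}-f$ converge weakly to that of $J_L-f$.*

*Proof.* Every nonnegative concave $g$ on $\Delta$ satisfies

$$g(q)\ge(1-t)g(p)\qquad\text{if }q\ge(1-t)p\text{ coordinatewise},\ 0<t<1. \tag{6}$$

Pass to a subsequence having $\Gamma$-limits $L(p)$ for all $p\in\Delta_{\mathbb Q}$. Write $F_k(p,u)$ for the integral of $L_k$ over a ball. Apply

$$F_k\Big(p,\frac{u+w}2\Big)+\frac\alpha4\|\nabla(u-w)\|_2^2\le\frac{F_k(p,u)+F_k(p,w)}2$$

to recovery sequences of affine functions, and shrink the ball. This shows that $L(p)-\alpha|\xi|^2$ is convex. Similarly, a recovery sequence for the parameter $tp+(1-t)q$ gives concavity on $\Delta_{\mathbb Q}$, for rational $t$.

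By (6), $L$ extends concavely to $\Delta^\circ$, and the $\Gamma$-convergence holds there too. A bounded concave function on $\Delta^\circ$ extends continuously to $\Delta$ ([12, Theorem 10.3]). This proves the first assertion.

Now take the integrals over $\Omega$. The lower bound for $J_{L_k}$ follows by fixing $p\in\Delta^\circ$ and then taking the supremum.

For the upper bound, first fix $p\in\Delta^\circ$ and $u\in K$ with $u>\psi$ a.e. A recovery sequence $u_k$ can be replaced by $\max\{u_k,\psi\}\in K$, because $|\{u_k<\psi\}|\to0$. By density, every $u\in K$ has a recovery sequence in $K$ for this $p$. For $u\in K$ and $\lambda>0$, the nonnegative concave functions

$$g_k(p)=\min_{w\in K}\big(F_k(p,w)+\lambda\|w-u\|_2^2\big)$$

thus satisfy $\limsup g_k(p)\le J_L(u)$ on $\Delta^\circ$.

Given $t$, finitely many $q\in\Delta^\circ$ suffice in (6) for all $p\in\Delta$. Hence $\limsup\max_\Delta g_k\le J_L(u)$. By the minimax theorem,
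$$\max_\Delta g_k=\min_{w\in K}\big(J_{L_k}(w)+\lambda\|w-u\|_2^2\big).$$
Letting $\lambda\to\infty$ slowly with $k$ gives a recovery sequence for $J_L(u)$. The minimizers converge by equicoercivity and uniqueness. $\square$

We turn to the converse. A *cost* is a function $\phi(p,t)=\sum p_i\phi_i(t)$, where each $\phi_i:\mathbb R\to[0,\infty)$ is convex and has at most quadratic growth. It satisfies

$$|\phi(p,t)-\phi(p,t')|\le C(1+|t|+|t'|)\,|t-t'|. \tag{7}$$

Write $\|N\|_*=\sup_{p,\xi}|N(p,\xi)|/(1+|\xi|^2)$.

**Lemma 10.** *Let $N(p,\xi)$ satisfy* (L1) *and* (L2). *On $\Delta^\circ\times\mathbb R^n$ it is the pointwise limit of functions of the form*

$$W(p,\xi)=\min_{z\in\mathbb R^m}\sum_s\phi_s(p,a_s\cdot\xi+b_s\cdot z),\qquad\|W\|_*\le\beta+2. \tag{8}$$

*Here the sum is finite, the $\phi_s$ are costs, $a_s\in\mathbb Z^n$, $b_s\in\mathbb Z^m$, and the sum includes the terms $\varepsilon z_i^2$, $i=1,\dots,m$, for some $\varepsilon>0$.*

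*Proof.* Choose a sequence of pairs $(q_j,\ell_j)$, with $q_j\in\Delta_{\mathbb Q}$ and $\ell_j$ affine, such that $N(q,\cdot)=\sup\{\ell_j\mid q_j=q\}$ for all $q\in\Delta_{\mathbb Q}$. Put

$$W_k(p,\xi)=\min_z\Big(\sum_ip_iz_i^++k\sum_{j\le k}\big(\ell_j(\xi)-q_j\cdot z\big)^++\varepsilon_k|z|^2\Big).$$

Testing with all $z_i$ equal to $\max_{j\le k}\ell_j(\xi)^+$ gives $\|W_k\|_*\le\beta+1$, provided that $\varepsilon_k\to0$ fast enough.

Fix $p\in\Delta^\circ$ and $\xi$. By concavity there is $z$ with $q\cdot z\ge N(q,\xi)$ on $\Delta$ and equality at $p$. Evaluation at the vertices shows that $z\ge0$. Testing with this $z$ gives $\limsup W_k(p,\xi)\le N(p,\xi)$.

The minimizers $z^k$ are nonnegative, and they are bounded because $p\in\Delta^\circ$. Every cluster point $z$ satisfies $q_j\cdot z\ge\ell_j(\xi)$ for all $j$, and hence $p\cdot z\ge N(p,\xi)$. Thus $W_k(p,\xi)\to N(p,\xi)$.

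For fixed $k$, comparison with $z=0$ bounds the minimizers by $C_k(1+|\xi|)$. This bound is uniform in $p$ and under small changes of the coefficient vectors. By (7), we can make those vectors rational while changing $W_k$ by at most $1/k$ in $\|\cdot\|_*$. Rescaling the arguments of the costs makes them integral. $\square$

A *network* is a finite directed graph in which each edge $E$, from $E^-$ to $E^+$, carries a label $a_E\in\mathbb Z^n$ and a cost $\phi_E$. Its *energy* is

$$\mathcal E(p,\xi)=\inf_v\sum_E\phi_E(p,\tau_E),\qquad\tau_E=a_E\cdot\xi+v(E^+)-v(E^-),$$

where $v$ ranges over the real functions on the vertices. We require that there be minimizers with $|v|\le C(1+|\xi|)$, uniformly in $p$.

**Lemma 11.** *Every function of the form* (8) *is a $\|\cdot\|_*$-limit of network energies.*

*Proof.* Take the vertex set $Q=\{1,\dots,R\}^m$. Whenever $y,y+b_s\in Q$, join $y$ to $y+b_s$ by an edge with label $a_s$ and cost $R^{-m}\phi_s$. The choice $v(y)=z\cdot y$ gives $\mathcal E\le W$.

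Write $D_iv(y)=v(y+e_i)-v(y)$. Because of the terms $\varepsilon z_i^2$, a minimizer exists and satisfies

$$R^{-m}\sum_{i,y}|D_iv(y)|^2\le C(1+|\xi|^2), \tag{9}$$

with $C$ independent of $R$ and $p$. Normalizing $v$ at one vertex gives the bound required of a network.

Let $h=\max|b_s|_1$ and $Q'=\{h+1,\dots,R-h\}^m$. Let $z_i$ be the mean of $D_iv$ over $Q'$, so that $|z|\le C(1+|\xi|)$. A translation of $Q'$ by at most $h$ steps changes $O(R^{m-1})$ of its points. By (9) and the Cauchy–Schwarz inequality, it changes this mean by $O(R^{-1/2}(1+|\xi|))$.

Summing along a lattice path from $0$ to $b_s$, we find that the mean of $v(y+b_s)-v(y)$ over $Q'$ equals $b_s\cdot z$, up to an error of the same order. Jensen's inequality and (7) now give

$$\mathcal E(p,\xi)\ge W(p,\xi)-CR^{-1/2}(1+|\xi|^2).\qquad\square$$

**Lemma 12.** *Let $n\ge3$, let $\mathcal E$ be a network energy, and let $\eta>0$. There is a periodic linear Lagrangian $L$ such that*

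$$0\le L^{\rm hom}(p,\xi)-\alpha|\xi|^2-\mathcal E(p,\xi)\le\eta(1+|\xi|^2).$$

*Proof.* Replace each edge by three edges in series, with labels $a_E,0,0$ and costs $\frac13\phi_E(p,3t)$. The energy is unchanged, and the graph now has no loops or multiple edges.

Assign a point $x_y\in\mathbb R^n$ to each vertex $y$, and put $d_E=x_{E^+}+a_E-x_{E^-}$. For almost every assignment, the points $x_y+k$, $k\in\mathbb Z^n$, are distinct, and the segments $x_{E^-}+k+[0,1]d_E$ meet only at common endpoints. Indeed, segments coming from different edges have three or four distinct endpoints, which are generically affinely independent since $n\ge3$. Translates of one segment are disjoint when $d_E$ is not parallel to an integer vector. Let $\Sigma$ be the union of all the segments.

With a nonnegative mollifier $\rho_\delta$ supported in the ball of radius $\delta$, define

$$\omega_E(x)=\sum_{k\in\mathbb Z^n}\int_0^1\rho_\delta(x-x_{E^-}-k-td_E)\,dt,$$

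$$L(p,x,\zeta)=\alpha|\zeta|^2+\sum_E\omega_E(x)\,\phi_E(p,d_E\cdot\zeta).$$

For $u=\xi\cdot x+\varphi$ with $\varphi$ smooth and periodic, the cell integral equals

$$\alpha|\xi|^2+\alpha\|\nabla\varphi\|_2^2+\int\rho_\delta(h)\sum_E\int_0^1\phi_E\big(p,d_E\cdot\nabla u(x_{E^-}+td_E+h)\big)\,dt\,dh. \tag{10}$$

Jensen's inequality in $t$, with $v(y)=u(x_y+h)$, proves the lower bound.

For the upper bound, let $v$ be a minimizer with $|v|\le C(1+|\xi|)$. Choose a smooth $\theta:\mathbb R\to\mathbb R$, equal to $0$ near $0$ and to $1$ near $1$, with $\|\theta'-1\|_{L^2(0,1)}$ small. Near the segment $x_{E^-}+k+[0,1]d_E$, define

$$U(x)=v(E^-)+k\cdot\xi+\tau_E\,\theta\Big(\frac{(x-x_{E^-}-k)\cdot d_E}{|d_E|^2}\Big).$$

Near a vertex $x_y+k$, all these definitions give the constant $v(y)+k\cdot\xi$. So $U$ is smooth on a periodic neighbourhood of $\Sigma$ that is independent of $p,\xi$. The function $U-\xi\cdot x$ is periodic, with $C^2$ norm at most $C_\theta(1+|\xi|)$.

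Segments have zero capacity for $n\ge3$. Hence there is a smooth periodic $\chi$, supported in this neighbourhood and equal to $1$ near $\Sigma$, with arbitrarily small $H^1$ norm on the cell. Take $\varphi=\chi\,(U-\xi\cdot x)$. On each segment, $d_E\cdot\nabla u=\tau_E\theta'(t)$. By (7), the expression (10) exceeds $\alpha|\xi|^2+\mathcal E(p,\xi)$ by at most

$$\big(C\|\theta'-1\|_{L^2(0,1)}+C_\theta\|\chi\|_{H^1}^2+C_{\theta,\chi}\,\delta\big)(1+|\xi|^2).$$

Choose $\theta$, then $\chi$, then $\delta$. $\square$

**Theorem 13.** *For $n\ge3$, every saddle Lagrangian is a limit of limits of linear ones. Thus the functionals obtained from maxima of $m$ integrals satisfying* (L1), *by repeated $\Gamma$-limits on $K$ with a common $\beta$ at each stage, are exactly the functionals $J_L$. Two stages suffice.*

*Proof.* Average $N$ over the intersection of $\Omega$ with each open dyadic cube of side $2^{-k}$. The averages satisfy (L1) and (L2).

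Enumerate $\Delta_{\mathbb Q}\times\mathbb Q^n$. For each average $\bar N$, Lemmas 10–12 give a periodic linear $\hat L$ such that $\hat L^{\rm hom}-\alpha|\xi|^2$ has norm at most $\beta+3$ and is within $1/k$ of $\bar N$ at the first $k$ points of the enumeration.

Glue these functions $\hat L^{\rm hom}$ to obtain $L^k$. By Theorem 8(i), (iii), $L^k$ is a limit of linear Lagrangians. For a.e. $x$, we have $L^k\to L$ on $\Delta_{\mathbb Q}\times\mathbb Q^n$. By convexity and (6), this extends to $\Delta^\circ\times\mathbb R^n$. Hence $L^k$ converges to $L$, by Theorem 8(ii). The assertion about functionals follows from Lemma 9. $\square$

**Proposition 14.** *For $n=1$, the saddle Lagrangian $\alpha\xi^2+\min\{p_1,p_2\}|\xi|$ is not an iterated limit of linear ones.*

*Proof.* Let $L$ be linear, and let $L'$ be its right derivative in $\xi$. Omitting $x$, we have

$$L^*(p,\sigma)=-L(p,0)+\int_0^\infty\big(\sigma-L'(p,\xi)\big)^+d\xi+\int_{-\infty}^0\big(L'(p,\xi)-\sigma\big)^+d\xi .$$

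Each integrand is a convex function of one affine function of $z=(p,\sigma)$. Therefore $L^*$ satisfies Popoviciu's inequality

$$\frac13\sum_{i=1}^3L^*(z_i)+L^*\Big(\frac{z_1+z_2+z_3}3\Big)\ge\frac23\sum_{i<j}L^*\Big(\frac{z_i+z_j}2\Big).$$

By Theorem 8(iv), this inequality passes to limits for parameters in $\Delta^\circ$, and then by continuity for parameters in $\Delta$.

For the given Lagrangian, $4\alpha L^*=\big((|\sigma|-\min\{p_1,p_2\})^+\big)^2$. Take $z_1=(e_1,\frac12)$, $z_2=(e_2,\frac12)$ and $z_3=(\frac{e_1+e_2}2,2)$. After multiplication by $4\alpha$, the inequality reads $\frac76\ge\frac43$, which is false. $\square$
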